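# Optimal weighting vectors for the branch-and-bound minimization of a class of composite functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuno's branch-and-bound method minimizes an increasing function $f$ of $p$ convex functions by solving a weighted minimax problem at each node of a $p$-ary tree. We ask how the weights should be chosen. Let $\alpha_p=\log p/\log\frac{p}{p-1}$, and let $f$ be $C^2$ with positive gradient and a bounded optimal sublevel set. We show that gradient weights reach tolerance $\epsilon$ after $O(\epsilon^{-\alpha_p})$ subproblems, and that no rule has a smaller worst-case exponent. For frontiers that are smooth near the optimal set, and smooth rules satisfying a monotonicity condition, we determine the expected size of the tree up to constant factors when its root is slightly perturbed. Finally, we give a new rule, used with restarts, which needs $O(\epsilon^{-\alpha_p(1-1/s)})$ subproblems when the optimal outcome is unique, has bounded trade-offs, and has growth of order $s>1$. When the order is exactly $s$, no choice of weights does better.

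**Key words:** Global optimization, composite function, branch-and-bound, weighting vector, iteration complexity, similarity dimension.

## 1. Introduction

In [8], Kuno proposed to minimize a composition $f\circ g$, with $g:\mathbb R^n\to\mathbb R^p$ convex and $f$ increasing, by enclosing the outcome set in a union of rectangles. The same geometry underlies the polyblock method of Tuy [13]. In the version that Kuno implemented, a corner of the enclosure is projected onto the outcome set by a weighted minimax problem, and that corner alone is replaced by $p$ new ones. On the basis of a first-order approximation, he recommended $\nabla f$ as the weighting vector. He compared it with unit weights for $p=2$, where it saved about a third of the branchings.

The closest later result that we know of is due to Rashwan [10]. He shows that the diagonal direction maximizes the volume that a single polyblock cut is guaranteed to remove, and notes that this optimality concerns one iteration only. He also gives iteration bounds for a relaxed polyblock method. The overlap and redundancy of the rectangles for $p\ge3$ are well known in multiobjective optimization [3, 7]. To our knowledge, however, nobody has determined how the weights affect the size of the whole tree, or which weights make it smallest.

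In this paper, we will answer these two questions. Put

$$\lambda=1-1/p,\qquad \alpha_p=\frac{\log p}{\log(1/\lambda)} .$$

Then $\alpha_2=1$, and $\alpha_p>p-1$ for $p\ge3$. To describe the results in the simplest case, suppose that the frontier is smooth near a unique optimal outcome $y^*$, and that $f$ grows quadratically along it.

- Let the weights $c(y)$ depend smoothly on the node and satisfy the monotonicity condition (A2) of Section 4. From a slightly perturbed root, the expected number of subproblems has exact order $\epsilon^{-\alpha+(p-1)/2}$, where
$$\sum_j(1-w_j)^\alpha=1,\qquad w_j\propto\partial_jf(y^*)/c_j(y^*),\qquad \sum_jw_j=1 .$$
- For $p=2$ this exponent does not depend on the weights. For $p\ge3$ it can be arbitrarily large, and it is least, with $\alpha=\alpha_p$, exactly when $c(y^*)$ is parallel to $\nabla f(y^*)$.
- Among *all* ways of choosing weights, the least exponent is $\alpha_p/2$, which is strictly smaller for $p\ge3$. It is attained by restarting the search and aiming each projection slightly past the previous incumbent.

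Several ideas are borrowed. Our formula for the expected size is modelled on the integral bounds for Lipschitz optimization of Hansen, Jaumard and Lu [5] and Bachoc, Cesari and Gerchinovitz [1]. Their exponent is the dimension of the domain, whereas ours is a similarity dimension in the sense of Moran [9] and Hutchinson [6]. On a flat frontier, the underlying maps generate overlapping gaskets like those in [2]. Using the incumbent to guide branching [12] and restarting under a growth condition [11] are also established devices.

The remaining sections are arranged as follows. Section 2 describes the tree. Section 3 treats the worst case and proves a lower bound for arbitrary weights. Section 4 computes the expected size of the tree, and Section 5 presents the optimal rule. Section 6 gives an example and compares the exponents.

## 2. Search Tree in the $p$-Dimensional Space

Let $p\ge2$, let $X\subset\mathbb R^n$ be nonempty, compact and convex, and let $g:\mathbb R^n\to\mathbb R^p$ have convex components. The set $U=g(X)+\mathbb R^p_+$ is closed and convex. For increasing $f$, minimizing $f\circ g$ on $X$ is equivalent to

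$$\text{(MP)}\qquad\left|\ \text{minimize } f(y)\quad\text{subject to } y\in U.\right.$$

We denote its optimal value by $f^*$ and its optimal set by $M$. Let $\ell_j=\min_Xg_j$, let $e^j$ be the $j$th unit vector, let $\mathbf 1=(1,\dots,1)$, and let $|\cdot|$ be the maximum norm. Strict inequalities between vectors hold in every component.

We assume throughout that, for some $\delta_0>0$, the function $f$ is $C^2$ with $\nabla f>0$ on a neighborhood of $\ell-\delta_0\mathbf 1+\mathbb R^p_+$, and that

$$D_\delta=\{y\ge\ell-\delta\mathbf 1\mid f(y)\le f^*\}$$

is bounded for $\delta=\delta_0$. We fix $\delta\in(0,\delta_0]$ and write $D=D_\delta$. Then $D\cap U=M$ and $D\cap\operatorname{int}U=\emptyset$. By compactness, points of $D$ that are close to $U$ are close to $M$.

We write $A\lesssim B$ if $A\le CB$, and $A\asymp B$ if also $B\lesssim A$. Constants $C$ may depend on the problem, and in Section 4 on the rule and on $\delta$. They do not depend on the tolerance $\epsilon$.

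For $y\in D$ and a weighting vector $c>0$, consider

$$(\mathrm Q(y))\qquad\left|\ \text{minimize }\max_jc_j(g_j(x)-y_j)\quad\text{subject to }x\in X.\right.$$

Let $z\ge0$ be its optimal value, and put $d_j=1/c_j$. Then $b=y+zd$ is the point at which the ray from $y$ in direction $d$ meets $\partial U$. The *children* of $y$ are

$$y^j=y+zd_je^j,\qquad j=1,\dots,p .$$

**Algorithm 1** (Kuno).

*Step 0.* Start the list with a root in $[\ell-\delta\mathbf 1,\ell]$.

*Step 1.* Remove a node $y$ with least $f(y)$ from the list. Choose $c>0$ and find an optimal solution $x$ of $(\mathrm Q(y))$.

*Step 2.* Let the incumbent $y^\circ$ be the best of the points $g(x)$ found so far. If $f(y^\circ)-f(y)\le\epsilon$, stop.

*Step 3.* Add the children of $y$ to the list and go to Step 1. □

This is Algorithm 2 of [8], with the weights left free and without the a priori upper bound on $g$. The root in [8] is $\ell$; other roots are needed only in Section 4. Nodes are identified by their position in the tree, and are not tested for coincidence or dominance. A node is *selected* in Step 1 and *branched* in Step 3. We write $N(\epsilon)$ for the number of subproblems solved.

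**Lemma 2.1.**

(a) *If a branched node is $\le y^*\in M$, so is one of its children. Every selected node lies in $D$.*

(b) *Every branched node satisfies $f(b)-f(y)>\epsilon$.*

(c) *At termination, every leaf satisfies $f(y)\ge f^*-\epsilon$.*

*Proof:* If no child were $\le y^*$, we would have $b>y^*$, and hence $b\in\operatorname{int}U$. Thus the list always contains a node $\le y^*$ when Step 1 begins, which gives (a). Since $g(x)\le b$, we have $f^*\le f(y^\circ)\le f(b)$. Parts (b) and (c) now follow from Steps 1 and 2. □

Let $\gamma(y)=f^*-f(y)$. If the weights stay between two positive constants, then for $y\in D$,

$$z\asymp\operatorname{dist}(y,U)\asymp f(b)-f(y)\asymp f(y^j)-f(y).\tag{2.1}$$

Since $\gamma(y)\le f(b)-f(y)$, there is then a constant $\theta<1$ such that

$$\gamma(y^j)\le\theta\gamma(y),\qquad\text{and}\qquad z\lesssim\gamma(y)\ \text{ if some }y^j\in D.\tag{2.2}$$

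A *normal* at $b\in\partial U$ is a vector $\nu\ne0$ with $\nu\cdot(y-b)\ge0$ for all $y\in U$. All normals are nonnegative. We call $y^*\in M$ *regular* if all normals at $y^*$ are strictly positive. In that case $y^*>\ell$. Since $\nabla f(y^*)$ is a normal, $y^*$ is regular whenever $\partial U$ is differentiable there. Regularity bounds the trade-offs in both directions:

**Lemma 2.2.** *Let $y^*$ be regular. There are $K,\rho_0>0$ such that the following hold for all $t\in\partial U$ near $y^*$.*

(a) *If $y\in U$, then $\max_j(t_j-y_j)\le K\max_j(y_j-t_j)$.*

(b) *If $0\le\rho\le\rho_0$, $y\ge t-\rho\mathbf 1$ and $y\notin\operatorname{int}U$, then $|y-t|\le K\rho$.*

*Proof:* Scale normals so that $\sum_j\nu_j=1$. Limits of normals are normals, so there is $\kappa\in(0,1)$ with $\nu\ge\kappa\mathbf 1$ at all boundary points near $y^*$. Let $K=2/\kappa$. Part (a) follows from $\nu\cdot(y-t)\ge0$ for a normal at $t$.

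It suffices to prove (b) for $\rho>0$. Suppose $y_j>t_j+K\rho$. The point $t-\rho\mathbf 1+(K+1)\rho e^j$ is $\le y$, so it is not in $\operatorname{int}U$. The segment joining it to $t+K\rho e^j\in U$ contains a boundary point $b$, which is near $y^*$ if $\rho_0$ is small. A normal at $b$ gives $0\le\nu\cdot(t-b)\le\rho-\kappa K\rho<0$, a contradiction. □

## 3. Bounds on the Size of the Tree

### 3.1. Gradient weights

We state the upper bound for subtrees, since it will be used in that form in Section 5.

**Lemma 3.1.** *Suppose $c=\nabla f(y)$ is used at every node $y$ of the subtree rooted at $\bar y\in D$. If every branched node of this subtree satisfies $f(b)-f(y)\ge\eta>0$, then at most $C\max\{1,\gamma(\bar y)/\eta\}^{\alpha_p}$ of its nodes are selected.*

*Proof:* Let $y\in D$ and $\gamma=\gamma(y)$. Since $d_j\partial_jf(y)=1$, Taylor's formula gives $\gamma\le f(b)-f(y)\le pz+Cz^2$. Hence $z'=\min\{z,\gamma/p\}$ is at least $\gamma/p-C\gamma^2$, and

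$$f(y^j)\ge f(y+z'd_je^j)\ge f(y)+\gamma/p-C\gamma^2 .$$

Thus $\gamma(y^j)\le\lambda\gamma(1+C\gamma)$. By (2.2), the factors $1+C\gamma$ have a bounded product along any path in $D$. A node of $D$ lying $k$ levels below $\bar y$ therefore has $\gamma\lesssim\lambda^k\gamma(\bar y)$.

If that node has a selected child, then $\gamma\gtrsim z\gtrsim\eta$ by (2.1) and (2.2). Consequently $p^k=\lambda^{-k\alpha_p}\lesssim(\gamma(\bar y)/\eta)^{\alpha_p}$. Summing over the levels proves the lemma. □

### 3.2. Arbitrary weights

Take $a\ge\ell$ with $a\notin U$. Let $B$ be the union of the rectangles $[a,b]$ over all $b\in\partial U$ with $b>a$. Let $\varphi$ be $C^2$ near $B$, with $\partial_i\partial_j\varphi\ge0$ for $i\ne j$ and $\varphi\le\bar\varphi$ on $B$. Writing $\vee$ for the componentwise maximum, define

$$\Phi(y)=\begin{cases}\bar\varphi-\varphi(y\vee a)&\text{if }y\vee a\in B,\\0&\text{otherwise.}\end{cases}$$

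**Lemma 3.2.** *Whatever weights are used, the final tree satisfies*

$$\sum_{\text{leaves }y}\Phi(y)^{\alpha_p}\ge(\bar\varphi-\varphi(a))^{\alpha_p}.\tag{3.1}$$

*Proof:* The right-hand side is the value of $\Phi^{\alpha_p}$ at the root. It therefore suffices to show that $\sum_j\Phi(y^j)^{\alpha_p}\ge\Phi(y)^{\alpha_p}$ at each branching. If $b_j\le a_j$ for some $j$, then $y^j\vee a=y\vee a$ and there is nothing to prove.

Otherwise $b>a$. The points $y\vee a$ and $y^j\vee a$ then lie in $[a,b]$, and the latter is obtained from the former by raising the $j$th coordinate to $b_j$. Raising the coordinates one after another and using $\partial_i\partial_j\varphi\ge0$, we get

$$\sum_j\bigl(\varphi(y^j\vee a)-\varphi(y\vee a)\bigr)\le\varphi(b)-\varphi(y\vee a)\le\Phi(y).$$

Hence $\sum_j\Phi(y^j)\ge(p-1)\Phi(y)$. Since $\alpha_p\ge1$, convexity gives

$$\sum_j\Phi(y^j)^{\alpha_p}\ge p\lambda^{\alpha_p}\Phi(y)^{\alpha_p}=\Phi(y)^{\alpha_p}.\qquad\square$$

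In the next two theorems the weights may be chosen in any manner, even with full knowledge of $U$ and $M$.

**Theorem 3.3.** *With gradient weights, $N(\epsilon)=O(\epsilon^{-\alpha_p})$. If $X$ is the unit simplex $\{x\in\mathbb R^p_+\mid\sum_jx_j=1\}$, $g(x)=x$ and $f(y)=\sum_jy_j$, then every choice of weights gives $N(\epsilon)\ge\epsilon^{-\alpha_p}/(p-1)$.*

*Proof:* The first assertion is Lemma 3.1 with $\eta=\epsilon$. For the second, use (3.1) with $a=0$, $\varphi=f$ and $\bar\varphi=1$. Every leaf has $\Phi\le\epsilon$, and there are at most $(p-1)N(\epsilon)$ leaves. □

**Theorem 3.4.** *Let $y^*\in M$ be regular, and let $s>1$. Suppose $f(b)-f^*\lesssim|b-y^*|^s$ for $b\in\partial U$ near $y^*$. Then*

$$N(\epsilon)\gtrsim\epsilon^{-\alpha_p(1-1/s)}$$

*for every choice of weights, with a constant independent of that choice.*

*Proof:* We may assume that $\epsilon$ is small. Let $\rho=\epsilon^{1/s}$ and $a=y^*-\rho\mathbf 1\ge\ell$. By Lemma 2.2(b), $B$ lies within $K\rho$ of $y^*$. Hence $f\le f^*+C\epsilon$ at the boundary points defining $B$, and so on all of $B$.

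Take $\varphi=e^{Lf}$ and $\bar\varphi=e^{L(f^*+C\epsilon)}$. For a large constant $L$, the derivative

$$\partial_i\partial_j\varphi=L\varphi\,(L\,\partial_if\,\partial_jf+\partial_i\partial_jf)$$

is nonnegative near $y^*$. By Lemma 2.1(c), each leaf has $\Phi\lesssim\epsilon$, whereas $\bar\varphi-\varphi(a)\gtrsim\rho$. By (3.1), there are $\gtrsim(\rho/\epsilon)^{\alpha_p}$ leaves. □

If $\partial U$ is $C^2$ near an optimal solution, Theorem 3.4 applies with $s=2$.

## 4. Expected Size of the Tree under a Smooth Rule

### 4.1. An integral formula

In this section $c=c(y)$ is a positive $C^1$ function on a neighborhood of $D_{\delta_0}$. The root is uniformly distributed in $[\ell-\delta\mathbf 1,\ell]$; the problem itself is not perturbed. We write $d(y)$, $z(y)$, $b(y)$ and $T_jy=y^j$, and make two assumptions.

**(A1)** $\partial U$ is a $C^2$ hypersurface near $M$.

**(A2)** There is $\kappa>0$ such that $b_j(y+\tau e^j)-b_j(y)\ge\kappa\tau$ for every $j$, whenever $\tau>0$ and $y,\,y+\tau e^j\in D$.

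The function $z$ is Lipschitz on $D$, because $y'+(z(y)+C|y-y'|)\,d(y')\ge b(y)$ for $y,y'\in D$. Under (A2), therefore, $T_j$ is increasing and bi-Lipschitz on each segment of $D$ parallel to $e^j$, and it leaves the other coordinates fixed. It follows that

$$T_j\text{ is injective on }D,\text{ is open on }\operatorname{int}D,\text{ and changes volumes by a factor}\asymp1.\tag{4.1}$$

**Lemma 4.1.** *Assume* (A1). *If $\partial_jc_j\le0\le\partial_jc_i$ on $D_{\delta_0}$ for all $i\ne j$, then* (A2) *holds for every sufficiently small $\delta$.*

*Proof:* Let primes refer to $y'=y+\tau e^j$, and put $\beta=b_j'-b_j$. We have $d'_j\ge d_j$, and $d_i'\le d_i$ for $i\ne j$. Since $z'\ge0$,

$$\beta\ge\tau+(z'-z)d_j,\qquad b_i'-b_i\le(z'-z)d_i\le(\beta-\tau)d_i/d_j .$$

Take a normal $\nu$ at $b$ with $\nu\cdot d=1$. Then $\nu\cdot(b'-b)\ge0$ yields $\beta\ge(1-\nu_jd_j)\tau$.

Suppose $\nu_jd_j\to1$ along a sequence with $\delta\to0$. In the limit we obtain $y\in D_0$ such that $e^j$ is a normal at $b(y)$, that is, $b_j(y)=\ell_j$. Since $y\ge\ell$, this forces $z(y)=0$. Then $y\in M$ and $y_j=\ell_j$, although (A1) makes $y$ regular. □

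The lemma covers all constant weights. It also covers gradient weights when $g>0$ on $X$ and $f$ is a multilinear polynomial with nonnegative coefficients, such as a product.

Let $\Gamma$ be a small compact neighborhood of $M$ in $\partial U$, on which the normal $\nu$ is positive. For $u\in\Gamma$, define $w(u)$ and $\alpha(u)$ by

$$w_j(u)=\frac{\nu_j(u)d_j(u)}{\nu(u)\cdot d(u)},\qquad\sum_{j=1}^p(1-w_j(u))^{\alpha(u)}=1.\tag{4.2}$$

Let $P$ be the orthogonal projection onto $\mathbf 1^\perp$. It maps $\partial U$ bijectively onto $\mathbf 1^\perp$. Let $\mu$ be the measure on $\partial U$ corresponding to Lebesgue measure under $P$; it is comparable to surface area.

**Theorem 4.2.** *Under* (A1) *and* (A2), *for $0<\epsilon\le1$,*

$$\mathbb E\,N(\epsilon)\asymp\int_\Gamma\frac{d\mu(u)}{(f(u)-f^*+\epsilon)^{\alpha(u)}}.\tag{4.3}$$

### 4.2. Paths near the frontier

Let $h(y)=\min\{\tau\mid y+\tau\mathbf 1\in U\}$ and $\pi(y)=y+h(y)\mathbf 1$. In the coordinates $(\pi,h)$, Lebesgue measure is a constant multiple of $d\mu\,dh$. Near $M$ the function $h$ is $C^2$, and $\nu=-\nabla h$ is a normal at $\pi(y)$.

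For a word $\sigma=\sigma_1\cdots\sigma_m$ in the letters $1,\dots,p$, put

$$T_\sigma=T_{\sigma_m}\circ\dots\circ T_{\sigma_1},\qquad q_\sigma(u)=\prod_{k=1}^m(1-w_{\sigma_k}(u)).$$

Uniformly in $u\in\Gamma$ and $0<\eta\le1$, we have the standard count

$$\#\{\sigma\mid q_\sigma(u)\ge\eta\}\asymp\eta^{-\alpha(u)}.\tag{4.4}$$

Indeed, these words are the internal vertices of a finite $p$-ary tree. Its leaves have $q_\sigma\asymp\eta$, and the sum of $q_\sigma^{\alpha(u)}$ over the leaves is $1$ by (4.2).

**Lemma 4.3.** *Let $V=\{y\mid\operatorname{dist}(y,M)<r,\ h(y)>0\}$, with $r$ sufficiently small. Every $T_\sigma$ is $C^1$ on $V$. The following hold uniformly in $\sigma$ and $y\in V$, where $u=\pi(T_\sigma y)\in\Gamma$.*

(a) *$|T_\sigma y-y|\lesssim h(y)$, $\ h(T_\sigma y)\asymp h(y)q_\sigma(u)$, and $\det T_\sigma'(y)\asymp q_\sigma(u)$.*

(b) *The derivative of $PT_\sigma$ at $y$ is bounded and has a bounded right inverse.*

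*Proof:* Near $M$, the equation $h(y+zd(y))=0$ defines $z$ as a $C^1$ function, and

$$h(y)=z\int_0^1\nu(y+\tau zd)\cdot d\,d\tau .$$

Hence there are $C^1$ functions $a_j>0$ and $Q_j$ such that

$$T_jy=y+h(y)a_j(y)e^j,\qquad h(T_jy)=h(y)Q_j(y),\tag{4.5}$$

namely $Q_j=1-a_j\int_0^1\nu_j(y+\tau ha_je^j)\,d\tau$. On $\partial U$ we have $Q_j=1-w_j$, so near $M$ the values of $Q_j$ lie in a compact subinterval of $(0,1)$. Moreover, $\det T_j'=1+\partial_j(ha_j)=Q_j+O(h)$.

Let $y^{(k)}$ be the successive points of the path from $y$ along $\sigma$, and let $h_k=h(y^{(k)})$. By (4.5), $h_k$ decreases geometrically, and the path has length $O(h_0)$. For small $r$ it stays where the above formulas are valid. Since $|y^{(k)}-u|\lesssim h_k$, both $Q_j(y^{(k)})$ and $\det T_j'(y^{(k)})$ equal $(1-w_j(u))(1+O(h_k))$. Multiplying along the path proves (a).

For (b), let $\xi_k$ be the image of a vector $\xi_0$ under the derivative of the first $k$ steps. Put $\omega_k=\nabla h(y^{(k)})\cdot\xi_k/h_k$. Since $\nabla h\cdot\mathbf 1=-1$, we have $|\xi_k|\lesssim|P\xi_k|+h_k|\omega_k|$. Differentiating the first equation of (4.5), and the logarithm of the second, gives

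$$|P\xi_{k+1}-P\xi_k|\lesssim h_k(|P\xi_k|+|\omega_k|),\qquad|\omega_{k+1}-\omega_k|\lesssim|P\xi_k|+h_k|\omega_k| .$$

Therefore $E_k=|P\xi_k|+\sqrt{h_k}\,|\omega_k|$ satisfies $E_{k+1}\le(1+C\sqrt{h_k})E_k$, and so $E_k\lesssim E_0$. Summing the first inequality, we obtain

$$|P\xi_m-P\xi_0|\lesssim\sqrt{h_0}\,E_0=\sqrt{h_0}\,|P\xi_0|+|\nabla h(y)\cdot\xi_0| .$$

This bounds the derivative. On the hyperplane $\nabla h(y)\cdot\xi_0=0$, it also gives $|P\xi_m|\ge|P\xi_0|/2\gtrsim|\xi_0|$ when $r$ is small. The restriction to that hyperplane thus has a bounded inverse. □

### 4.3. Proof of the formula

*Proof of Theorem 4.2:* Write $\Delta(u)=f(u)-f^*$.

*Upper bound.* By Lemma 2.1 and (2.1), a branched node lies in $D$ and has $h\ge\epsilon/C$. By (2.2), a node of depth $k$ with a child in $D$ has $h\lesssim\theta^k$. Hence there is a constant $k_0$ such that every branched node deeper than $k_0$ has its ancestor of depth $k_0$ in $V$. By (4.1), each of the $p^{k_0}$ possible ancestors has a bounded probability density. Thus

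$$\mathbb E\,N(\epsilon)\lesssim1+\sum_\sigma\operatorname{vol}(A_\sigma),$$

where $A_\sigma$ consists of those $y\in V$ whose path along $\sigma$ stays in $D$ and has $h(T_\sigma y)\ge\epsilon/C$.

For $y\in A_\sigma$ and $u=\pi(T_\sigma y)$, we have $\Delta(u)\le f(u)-f(T_\sigma y)$. Hence, by Lemma 4.3(a),

$$\Delta(u)+\epsilon\lesssim h(T_\sigma y)\lesssim q_\sigma(u).$$

The map $T_\sigma$ is injective on $A_\sigma$. The part of its image lying over $u$ has length $\lesssim q_\sigma(u)$, and the corresponding Jacobian is $\asymp q_\sigma(u)$. A change of variables gives

$$\operatorname{vol}(A_\sigma)\lesssim\mu\{u\in\Gamma\mid q_\sigma(u)\ge(\Delta(u)+\epsilon)/C\}.$$

Sum over $\sigma$ and apply (4.4). Since the integral in (4.3) is $\gtrsim1$, the upper bound follows.

*Lower bound.* Fix $y^*\in M$. Starting from the center of the cube of roots, follow an infinite path of nodes $\le y^*$, as in Lemma 2.1(a). This path never reaches $y^*$. Otherwise the preceding node would have $b\ge y^*$ and $b\ne y^*$, contrary to Lemma 2.2(b) with $\rho=0$. The path thus stays in $\operatorname{int}D$. It is increasing and bounded, so $z\to0$. Its limit lies in $U$ and is $\le y^*$, and hence equals $y^*$.

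Let $\bar y\in V$ be a point of this path, reached by a word $\chi$. By (4.1), there is a closed Euclidean ball $O\subset V$ centered at $\bar y$ on which $T_\chi(\text{root})$ has density $\gtrsim1$. Let $O'$ be the concentric ball of half the radius.

By Lemma 4.3(b), segments in $\mathbf 1^\perp$ can be lifted through $PT_\sigma$ with bounded speed. Hence $PT_\sigma(O')$ contains a ball of radius $2\rho$ about $PT_\sigma\bar y$, where $\rho>0$ does not depend on $\sigma$. Let $\psi$ be a word that continues the path from $\bar y$ far enough that

$$|PT_{\psi\sigma}\bar y-Py^*|<\rho\quad\text{for all }\sigma .$$

Such a word exists by Lemma 4.3(a). Put $\Gamma^*=\{u\in\Gamma\mid|Pu-Py^*|<\rho\}$.

For each $\sigma$ and each $u\in\Gamma^*$, the fiber $\{y\mid\pi(T_{\psi\sigma}y)=u\}$ is a one-dimensional $C^1$ manifold meeting $O'$. It contains no closed curve, because $T_{\psi\sigma}$ is a local diffeomorphism taking it into a line. It must therefore reach $\partial O$, and its length in $O$ is $\gtrsim1$. By the coarea formula [4] and the derivative bound in Lemma 4.3(b),

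$$\operatorname{vol}\{y\in O\mid\pi(T_{\psi\sigma}y)\in A\}\gtrsim\mu(A)\tag{4.6}$$

for all measurable $A\subset\Gamma^*$, uniformly in $\sigma$.

For $y\in O$ and $u=\pi(T_{\psi\sigma}y)$, Lemma 4.3(a) gives $f(u)-f(T_{\psi\sigma}y)\gtrsim q_\sigma(u)$, since $O$ and $\psi$ are fixed. Suppose $q_\sigma(u)\ge C(\Delta(u)+\epsilon)$ with $C$ large. Then the node with word $\chi\psi\sigma$ and all its ancestors have value below $f^*-\epsilon$. By Lemma 2.1(c), they must all be branched before the algorithm stops. Summing (4.6) over $\sigma$ and using (4.4), we obtain

$$\int_{\Gamma^*}(\Delta+\epsilon)^{-\alpha}\,d\mu\lesssim1+\mathbb E\,N(\epsilon).$$

The term $1$ accounts for the points where $C(\Delta+\epsilon)>1$. Finitely many sets $\Gamma^*$ cover a neighborhood of $M$ in $\partial U$, and the integrand is bounded on the rest of $\Gamma$. Since $N\ge1$, the proof is complete. □

**Corollary 4.4.** *Assume* (A1) *and* (A2). *Suppose $M=\{y^*\}$ and $f(u)-f^*\gtrsim|u-y^*|^2$ on $\Gamma$. Then*

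$$\mathbb E\,N(\epsilon)\asymp\epsilon^{-\alpha(y^*)+(p-1)/2}.$$

*If $p=2$, then $\alpha(y^*)=1$. If $p\ge3$, then $\alpha(y^*)\ge\alpha_p$, with equality if and only if $c(y^*)$ is parallel to $\nabla f(y^*)$.*

*Proof:* For $p=2$, (4.2) gives $\alpha=1$. For $p\ge3$ it gives $\alpha>1$, and strict convexity yields $1=\sum_j(1-w_j)^\alpha\ge p\lambda^\alpha$. Equality holds exactly when all $w_j$ equal $1/p$. Since $\nu(y^*)$ is parallel to $\nabla f(y^*)$, the last two assertions follow.

We have $\Delta(u)\asymp|u-y^*|^2$, and $\alpha$ is Lipschitz. Hence $|\alpha(u)-\alpha(y^*)|\,|\log(\Delta(u)+\epsilon)|$ is bounded, and we may replace $\alpha(u)$ by $\alpha(y^*)$ in (4.3). The resulting integral has the stated order because $\alpha(y^*)>(p-1)/2$. □

## 5. An Optimal Weighting Rule

### 5.1. Description of the rule

For $p\ge3$, there is a gap between Corollary 4.4 and Theorem 3.4. Several children of a node may be $\le y^*$, and each of them then searches the neighborhood of $y^*$ anew. To prevent this, we will keep a target $t\in\partial U$ inside the orthant of one child and well outside the orthants of the others.

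If $y<t$, choose $i$ with the largest $t_i-y_i$, and put

$$c_i=\frac2{t_i-y_i},\qquad c_j=\frac1{t_j-y_j}\quad(j\ne i).\tag{5.1}$$

We call such a node *steered*. At all other nodes, put $c=\nabla f(y)$.

**Algorithm 2.**

*Step 0.* Run Algorithm 1 with gradient weights and tolerance $1$. Let $k=0$.

*Step 1.* Let $t$ be the final incumbent of the last run. If $2^{-k}\le\epsilon$, stop.

*Step 2.* Increase $k$ by one. Run Algorithm 1 afresh with tolerance $2^{-k}$, using the above rule with target $t$. Go to Step 1. □

Every incumbent lies on $\partial U$, since it belongs to $U$ and is $\le$ some boundary point $b$. The algorithm needs no information about the constants or the order of growth in the next theorem.

### 5.2. Number of subproblems

**Theorem 5.1.** *Algorithm 2 finds an $\epsilon$-optimal solution after $O(\epsilon^{-\alpha_p})$ subproblems in total. Suppose further that $M=\{y^*\}$, that $y^*$ is regular, and that for some $s\ge1$,*

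$$f(b)-f^*\gtrsim|b-y^*|^s\quad\text{for }b\in\partial U\text{ near }y^*.\tag{5.2}$$

*Then the total is $O(\epsilon^{-\alpha_p(1-1/s)})$ if $s>1$, and $O(\log^2(1/\epsilon))$ if $s=1$.*

*Proof:* Consider one run. Denote its tolerance by $\epsilon$, so that its target satisfies $f(t)\le f^*+2\epsilon$.

At a steered node, put $v=t-y$, so that $d=v-(v_i/2)e^i$. Since $y+d\le t\le y+2d$ and $t\in\partial U$, we have $1\le z\le2$. Moreover,

$$t_i-b_i=(1-z/2)v_i,\qquad b_j-t_j=(z-1)v_j\quad(j\ne i).\tag{5.3}$$

Thus only the $i$th child can be steered. Descendants of unsteered nodes are unsteered, so the steered nodes form a single path from the root.

Let $r_m=|v|$ at the $m$th node of this path. Each step at least halves the largest component of $v$, so $r_{m+1}\le r_m$ and $r_{m+p}\le r_m/2$. Since $f(b)-f(y)\lesssim r_m$, the branched nodes of the path have $r_m\gtrsim\epsilon$. There are $O(\log(1/\epsilon))$ of them.

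If the root is unsteered, Theorem 3.3 applies. Otherwise, every unsteered node lies in a gradient subtree rooted at a child $\bar y$ of some $m$th node of the path. Since $f^*\le f(t)$,

$$\gamma(\bar y)\lesssim r_m.\tag{5.4}$$

Lemma 3.1 with $\eta=\epsilon$ bounds the cost of the run by $C\sum_m(r_m/\epsilon)^{\alpha_p}\lesssim\epsilon^{-\alpha_p}$. Summing over the runs proves the first assertion.

Now make the further assumptions. By compactness and the uniqueness of $y^*$, (5.2) holds on every bounded part of $\partial U$. In particular, $|t-y^*|\lesssim\epsilon^{1/s}$. The first assertion covers any fixed number of initial runs. We may therefore assume that Lemma 2.2 applies to $t$, and that $t_j-\ell_j\gtrsim1$ for all $j$.

At a steered node, let $\hat v=\max_{j\ne i}v_j$. Lemma 2.2 and (5.3) give

$$(1-z/2)v_i\le K(z-1)\hat v,\qquad(z-1)\hat v\lesssim(1-z/2)v_i .$$

The second inequality is Lemma 2.2(b) if $(1-z/2)v_i\le\rho_0$, and follows from boundedness otherwise. As $\hat v\le v_i$, the first gives $z-1\ge1/(2K+1)$. The second then shows that the new $i$th component of $v$ is $\gtrsim\hat v$.

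Hence the $i$th child is steered, and its new component is at least a fixed fraction of its largest one. The other components are unchanged, and $r_m$ does not increase. By induction, $\min_jv_j\gtrsim r_m$ along the whole path. By (5.3), the unsteered children satisfy

$$(y^j)_j-t_j\gtrsim r_m\qquad(j\ne i).\tag{5.5}$$

Every boundary point $b$ computed in the subtree of $y^j$ is $\ge y^j$. If $r_m\ge C\epsilon^{1/s}$ with $C$ large, (5.5) implies $|b-y^*|\gtrsim r_m$. Then $f(b)-f(y)\ge f(b)-f^*\gtrsim r_m^s$ at every selected node $y$ of that subtree. For smaller $r_m$ we use Lemma 2.1(b). In both cases Lemma 3.1 applies with $\eta\asymp\max\{\epsilon,r_m^s\}$. By (5.4), the cost of the run is at most a constant times

$$\sum_m\Bigl(1+\min\{r_m/\epsilon,\ r_m^{1-s}\}^{\alpha_p}\Bigr).$$

For $s=1$ this is $O(\log(1/\epsilon))$. For $s>1$, the minima decrease geometrically on both sides of $r_m=\epsilon^{1/s}$, so the sum is $O(\epsilon^{-\alpha_p(1-1/s)})$. Summing over the runs completes the proof. □

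Together with Theorem 3.4, this identifies the best possible weights up to a constant factor:

**Corollary 5.2.** *Suppose $M=\{y^*\}$, $y^*$ is regular, and $f(b)-f^*\asymp|b-y^*|^s$ on $\partial U$ near $y^*$, with $s>1$. Then the minimum of $N(\epsilon)$ over all choices of weights is $\asymp\epsilon^{-\alpha_p(1-1/s)}$. Algorithm 2 attains this order, restarts included.* □

The case $s=1$ of Theorem 5.1 includes linear multiplicative programs with positive factors and a unique, regular optimal outcome. There $U$ is polyhedral and $\log f=\sum_j\log y_j$ is strictly concave. A zero derivative along a feasible direction at $y^*$ would contradict optimality, so (5.2) holds with $s=1$.

## 6. Example and Comparison of the Exponents

Consider the multiplicative program

$$\left|\ \text{minimize }(x_1/8)\cdot x_2\cdot x_3\quad\text{subject to }\sum_{j=1}^3(x_j-2)^2\le1,\right.$$

with $g(x)=(x_1/8,x_2,x_3)$ and $f(y)=y_1y_2y_3$. At a minimum, $x_j\in[1,2]$ and $x_j(2-x_j)$ does not depend on $j$. The minimum is therefore unique, with every $x_j$ equal to $\bar x=2-1/\sqrt3$. For the logarithm of the objective, the Hessian of the Lagrangian is $\bigl(1/(\bar x(2-\bar x))-1/\bar x^2\bigr)I$, which is positive definite. Hence the growth is quadratic.

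By Lemma 4.1, Corollary 4.4 applies to both unit weights and gradient weights when $\delta$ is small. With exponents rounded to two decimals, we obtain the following.

- Unit weights give $w=(0.8,0.1,0.1)$ and $\alpha=6.58$, so $\mathbb E\,N\asymp\epsilon^{-5.58}$.
- Gradient weights give $\mathbb E\,N\asymp\epsilon^{-1.71}$.
- Algorithm 2 solves $\asymp\epsilon^{-1.35}$ subproblems from every admissible root.

Replacing $8$ by a larger number makes the first exponent arbitrarily large and leaves the other two unchanged. With unit weights, then, a change in the unit of one criterion alters the order of complexity. This cannot happen in Corollary 4.4 for $p=2$, the case in which the two rules were compared in [8].

**Table 6.1.** Exponents of $1/\epsilon$. The last two rows assume a smooth frontier and a unique optimum with quadratic growth; the middle row also assumes (A2).

| $p$ | 2 | 3 | 4 | 5 | 6 |
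|---|---|---|---|---|---|
| Worst case, gradient weights or Algorithm 2: $\alpha_p$ | 1 | 2.71 | 4.82 | 7.21 | 9.83 |
| Mean, gradient weights: $\alpha_p-(p-1)/2$ | 0.5 | 1.71 | 3.32 | 5.21 | 7.33 |
| Best possible weights: $\alpha_p/2$ | 0.5 | 1.35 | 2.41 | 3.61 | 4.91 |

The last row also measures what is lost by splitting only one corner. The first algorithm of [8] removes $\{y\mid y<b\}$ from the entire enclosure. With weights between two positive constants, each new boundary point is then at distance $\gtrsim z$ from all earlier ones, and satisfies $f(b)-f^*\lesssim z$. At a unique optimum with quadratic growth, packing allows only $O(r^{-(p-1)/2})$ such points with $z\in[r,2r)$. Summing over dyadic $r\gtrsim\epsilon$ gives $O(\epsilon^{-(p-1)/2})$ subproblems, although each update of the enclosure is more expensive. Since $\alpha_p>p-1$ for $p\ge3$, Theorem 3.4 shows that on a smooth frontier no weighting rule lets the tree match this count.

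Two questions remain open. Theorem 4.2 gives the mean over the root, and we have not shown that almost every root has the same exponent. Nor have we determined the exponent of gradient weights at a vertex of a polyhedral frontier.
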